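# Convex Cones without Nontrivial Linearly Regular Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed convex cone $K$ and a closed subspace $Y$ of a Banach space $X$ form a linearly regular pair exactly when the positive continuous functionals on $Y$ have positive extensions to $X$ of proportional norm. We ask whether every cone admits such a subspace of infinite dimension and infinite codimension. The answer is affirmative if $X$ is nonseparable, contains $c_0$, or contains a complemented copy of some $\ell_p$, $1\le p<\infty$. In the first two cases the constant can be taken universal. In $\ell_2$ it cannot, even for self-dual cones. In general the answer is negative: the Kalton–Peck space contains a cone for which no such subspace satisfies even a Hölder error bound on its unit ball. The same construction gives, in every separable infinite-dimensional Banach space, a cone with compact base and dense span such that a closed subspace meeting it in dimension at least three is linearly regular with it if and only if the subspace has finite codimension.

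**Key words.** convex cone, distortion, error bound, Kalton–Peck space, linearly regular, positive linear functional

**AMS Subject Classifications.** 46A40, 46B20, 90C25, 90C31

## 1 Introduction

This paper concerns the existence of subspaces that are linearly regular with a given closed convex cone $K$ in a Banach space $X$. Linear regularity was introduced by Bauschke and Borwein [2], and it was related to the strong CHIP and to Jameson's property (G) in [3, 15]. Ng and Yang [15, Theorems 3.1 and 4.3] proved that, for a closed subspace $Y$, the pair $\{K,Y\}$ is linearly regular if and only if there is $\tau>0$ such that each positive $g\in Y^*$ has a positive extension to $X$ of norm at most $\tau\|g\|$. We call such a subspace *$K$-regular*. Their theorem tests a given subspace, but does not say whether there are interesting subspaces that pass the test. Every line does, as does the kernel of every continuous functional taking both signs on $K$. Call $Y$ *nontrivial* if its dimension and codimension are both infinite. Our question is:

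*Does every closed convex cone in an infinite-dimensional Banach space have a nontrivial regular subspace?*

The earlier work known to us goes in two directions. On the negative side, Mirkil [14] (see also Klee [10]) showed that each nonpolyhedral closed cone in finite dimensions has *some* subspace from which positive extension fails. Bauschke, Borwein and Tseng [4] showed that the strong CHIP does not imply bounded linear regularity. On the positive side, Robinson's condition $K+Y=X$ suffices for regularity [18]. Borwein and Moors [5] showed that in finite dimensions a generic linear image of a closed convex cone is closed, and van Dobben de Bruyn [6] showed that the extendable positive functionals on a subspace are always weak* dense among the positive ones. None of these results decides whether *all* nontrivial subspaces can fail for one cone, and we have not found this question in the literature.

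In Theorem 3.1 we show that the answer is affirmative when $X$ is nonseparable (with $\tau=1$), when $X$ contains $c_0$ (with $\tau=8$), and when $X$ contains a complemented copy of $\ell_p$ for some $1\le p<\infty$. Theorem 3.2 shows that in $\ell_2$ no value of $\tau$ serves for all self-dual cones. Its proof combines the distortion theorem of Odell and Schlumprecht [16] with the coding technique of Maurey and Rosenthal [13], in the manner of Gowers and Maurey [8].

The main result is Theorem 4.1. Given a separable $X$ and a closed subspace $Z$ of infinite codimension, we construct a cone $K$ for which regularity of $Y$ forces one of two relations: either $Y+Z$ has finite codimension, or $Y+Z$ is closed and $Y\cap Z$ is finite-dimensional. The same conclusion follows from an error bound on the unit ball of $Y$ with any modulus prescribed before the construction. If $K\cap Y$ has dimension at least three, regularity is equivalent to the first relation, and also to Robinson's condition.

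Applied to the twisted Hilbert space of Kalton and Peck [9], this answers the question negatively (Corollary 4.1). Applied with $Z=\{0\}$, it gives a cone in every separable infinite-dimensional space for which no subspace of infinite codimension meeting the cone in dimension at least three is regular (Corollary 4.2). The number three is optimal. Results of a similar spirit, for other notions, are the indecomposable spaces of [8] and Read's space without proximinal subspaces of codimension two [17].

## 2 Definitions and Preliminary Results

All spaces are real, and $X$ denotes a Banach space with closed unit ball $U_X$. Cones are closed and convex, and the dimension of a cone is that of its linear span. A functional is *positive* if it is nonnegative on the cone under consideration. The Euclidean norm is written $|\cdot|$, and $\alpha_+=\max\{\alpha,0\}$. As in [15], a function $\Upsilon:[0,\infty)\to[0,\infty)$ is *admissible* if it is nondecreasing and $\Upsilon(t)\to\Upsilon(0)=0$ as $t\to0$.

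**Definition 2.1.** Let $K\subset X$ be a cone. A closed subspace $Y$ is *$K$-regular with constant $\tau$* if
$$\operatorname{dist}(y,K\cap Y)\le\tau\operatorname{dist}(y,K),\qquad\forall y\in Y.\tag{2.1}$$

By [15, Theorem 3.1(b)], (2.1) holds for some $\tau$ if and only if $\{K,Y\}$ is linearly regular. By [15, Theorem 4.3], (2.1) is equivalent to the extension property of Section 1 with the same $\tau$.

The first lemma is the usual open mapping argument (cf. [18]).

**Lemma 2.1.** *Let $K\subset X$ be a cone.*

(a) *Let $T:X\to E$ be a bounded operator into a Banach space, and let $c>0$. Suppose that for each $u\in E$ there is $x\in K$ with $\|x\|\le c\|u\|$ and $\|Tx-u\|\le\|u\|/2$. Then $T(K)=E$, and $\ker T$ is $K$-regular with constant $1+2c\|T\|$.*

(b) *Let $Y$ be a closed subspace and $\pi:X\to X/Y$ the quotient map. Then $K+Y=X$ if and only if $\overline{\pi(K\cap U_X)}$ is a neighborhood of $0$. In this case $Y$ is $K$-regular.*

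*Proof.* (a) By iteration, each $u\in E$ equals $Tx$ for some $x\in K$ with $\|x\|\le2c\|u\|$. Given $y\in\ker T$ and $x\in K$, take $x'\in K$ with $Tx'=T(y-x)$ and $\|x'\|\le2c\|T\|\|y-x\|$. Then $x+x'\in K\cap\ker T$, and the estimate follows.

(b) If $K+Y=X$, the set in question is closed, convex and absorbing, so it is a neighborhood of $0$ by Baire's theorem. If it is a neighborhood of $0$, then (a) applies to $\pi$. □

The next two lemmas are finite-dimensional. A *body* is a compact convex subset of $\mathbb R^d$ with $0$ in its interior. It is *strictly convex* if its boundary contains no segment.

**Lemma 2.2.** *For $d\ge2$ there is a continuous $\phi:\mathbb R^d\to[-1,1]$ that is not affine on the relative boundary of any two-dimensional compact convex set.*

*Proof.* Let $i(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$, and take the Weierstrass-type function
$$\phi(s)=\sum_{k\ge1}4^{-k}\cos(k!\,s_{i(k)}).$$
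A relative boundary as in the statement contains a continuous arc $\gamma$ with a nonzero right derivative at $0$. Fix $i$ with $\gamma_i'(0)\ne0$. For large $k$ with $i(k)=i$, the intermediate value theorem gives points $s,s'$ on the arc with $|s-s'|=O(1/k!)$, $\cos(k!s_i)=1$ and $\cos(k!s'_i)=-1$. Since $\sum_{j<k}4^{-j}j!=O(4^{-k}(k-1)!)$,
$$\phi(s)-\phi(s')\ge2\cdot4^{-k}-2\sum_{j>k}4^{-j}-|s-s'|\sum_{j<k}4^{-j}j!=\Big(\frac43-o(1)\Big)4^{-k}.$$
As $4^{-k}k!\to\infty$, the function $\phi$ is not even Lipschitz on the arc. □

**Lemma 2.3.** *Let $D\subset\mathbb R^d$, $d\ge2$, be a strictly convex body and let $r>0$. There are a body $D'\subset D\times[-1,1]$ projecting onto $D$ and a number $\delta\in(0,1]$ with the following properties.*

(a) *$D$ contains the ball of radius $\delta$ about $0$, and about the center of each two-dimensional disc of radius $r$ contained in $D$.*

(b) *If $L$ is the affine hull of such a disc, there are $a_1,\dots,a_4\in L\cap D$ and reals $\lambda_1,\dots,\lambda_4$ with*
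$$\sum_j|\lambda_j|=1,\qquad\sum_j\lambda_j=0,\qquad\sum_j\lambda_ja_j=0,\tag{2.2}$$
*such that $|\sum_j\lambda_jt_j|\ge\delta$ whenever $(b_j,t_j)\in D'$ and $|b_j-a_j|\le\delta$ for $j=1,\dots,4$.*

*Proof.* With $\phi$ as in Lemma 2.2, let
$$D'=\operatorname{conv}\big(\{(s,\phi(s)):s\in\operatorname{bd}D\}\cup\{(0,1),(0,-1)\}\big).$$
This set is compact and projects onto $D$. A linear functional supporting $D'$ at $0$ vanishes at $(0,\pm1)$, hence supports $D$ at $0$, and so is zero. Thus $D'$ is a body. Each $s\in\operatorname{bd}D$ is an extreme point of $D$, so
$$s\in\operatorname{bd}D,\quad(s,t)\in D'\quad\Longrightarrow\quad t=\phi(s).\tag{2.3}$$

The centers in (a) form a compact set, which lies in the interior of $D$ by strict convexity. Hence (a) holds for all small $\delta$.

Property (b) persists when $\delta$ decreases. Suppose it fails for $\delta=1/m$ and a disc $\Delta_m$, for every $m$. Choose affine isometries $\iota_m:\mathbb R^2\to\mathbb R^d$ taking the disc of radius $r$ about $0$ onto $\Delta_m$. Along a subsequence they converge to an affine isometry $\iota$ with $\iota(0)\in\operatorname{int}D$.

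By Lemma 2.2, $\phi\circ\iota$ is not affine on the curve $\iota^{-1}(\operatorname{bd}D)$. Choose three affinely independent points $u_1,u_2,u_3$ of this curve, and a fourth point $u_4$ of the curve at which $\phi\circ\iota$ differs from its affine interpolant at the first three. We obtain $\lambda_j$ satisfying (2.2) for the points $u_j$, with $\sum_j\lambda_j\phi(\iota u_j)\ne0$.

Since $\iota(\rho u_j)\in\operatorname{int}D$ for $0\le\rho<1$, there are $\rho_m\to1$ with $a_j^m:=\iota_m(\rho_mu_j)\in D$. These points also satisfy (2.2). The failure of (b) gives $(b_j^m,t_j^m)\in D'$ with $|b_j^m-a_j^m|\le1/m$ and $|\sum_j\lambda_jt_j^m|<1/m$. But $b_j^m\to\iota u_j$, so $t_j^m\to\phi(\iota u_j)$ by (2.3) and compactness. This is a contradiction. □

## 3 Regular Subspaces in Classical Spaces

### 3.1 Existence

We use the following standard facts [11, Chapter 2].

- A normalized block basis of $\ell_p$ is equivalent to the unit vector basis and spans a complemented subspace.
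- Every infinite-dimensional closed subspace of $c_0$ contains a copy of $c_0$.
- A space isomorphic to $c_0$ contains almost isometric copies of $c_0$ (James).
- A subspace of a separable space that is $\lambda$-isomorphic to $c_0$ is the range of a projection of norm at most $2\lambda$ (Sobczyk).

We also use Gowers' theorem [7]: given a Lipschitz function on the unit sphere of $c_0$ and $\varepsilon>0$, there is an infinite-dimensional closed subspace on whose sphere the function oscillates by less than $\varepsilon$.

**Theorem 3.1.** *Every cone $K\subset X$ has a nontrivial regular subspace in each of the following cases.*

(a) *$X$ is nonseparable. The constant can be taken to be $1$.*

(b) *$X$ contains an isomorphic copy of $c_0$. The constant can be taken to be $8$.*

(c) *$X$ contains a complemented copy of $\ell_p$ for some $1\le p<\infty$.*

*Proof.* (a) Start with a separable infinite-dimensional subspace $Y_1$. Given a separable $Y_n$, use a countable dense subset of it to find a separable $Y_{n+1}\supset Y_n$ with $\operatorname{dist}(y,K\cap Y_{n+1})=\operatorname{dist}(y,K)$ for all $y\in Y_n$. The closure of $\bigcup_nY_n$ is separable, hence of infinite codimension, and satisfies (2.1) with $\tau=1$.

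(b) By (a) we may assume that $X$ is separable. Apply Gowers' theorem to $h(x)=\operatorname{dist}(x,K)/\|x\|$ on the copy of $c_0$, and then the facts above. We obtain a nontrivial subspace $W$ such that $h$ oscillates by less than $\frac16-\frac17$ on $W\setminus\{0\}$, and a projection $P$ onto $W$ with $\|P\|\le3$.

If $h\ge\frac17$ on $W\setminus\{0\}$, then $W$ is $K$-regular with constant $7$. Otherwise $h<\frac16$ there, so each $u\in W$ is within $\|u\|/6$ of a point of $K$. Lemma 2.1(a) then applies to $P$ with $c=\frac76$, and $\ker P$ is $K$-regular with constant $8$.

(c) Let $E$ be the complemented copy of $\ell_p$. Suppose first that $\operatorname{dist}(\cdot,K)$ has a positive infimum on the unit sphere of some infinite-dimensional closed subspace of $E$. Then every closed subspace of that subspace is $K$-regular, and we are done.

Otherwise there are a normalized block basis $(b_n)$ of $E$ and points $x_n\in K$ with $\|x_n-b_n\|<2^{-n}$. There is a bounded operator $T_0:X\to\ell_p$ taking $b_{2n-1}$ to the $n$th unit vector and $b_{2n}$ to its negative. Choose $m$ with $\|T_0\|\sum_{n\ge2m-1}2^{-n}\le\frac12$, and let $T$ be $T_0$ followed by restriction to the coordinates $n\ge m$. For $u=(u_n)_{n\ge m}$ in $\ell_p$, the point
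$$x=\sum_{n\ge m}\big((u_n)_+\,x_{2n-1}+(-u_n)_+\,x_{2n}\big)\in K$$
satisfies $\|Tx-u\|\le\|u\|/2$ and $\|x\|\le c\|u\|$, with $c$ independent of $u$. By Lemma 2.1(a), $\ker T$ is $K$-regular and has infinite codimension. It contains every $b_{2n-1}+b_{2n}$, so it is nontrivial. □

### 3.2 The Constant in Hilbert Space

Odell and Schlumprecht [16] proved that there are subsets $A_1,A_2,\dots$ of the unit sphere of $\ell_2$ and numbers $\varepsilon_i\downarrow0$ with two properties. Each $A_i$ meets every infinite-dimensional closed subspace, and $|\langle a,b\rangle|<\varepsilon_{\min\{i,j\}}$ whenever $a\in A_i$, $b\in A_j$ and $i\ne j$.

**Theorem 3.2.** *For every $\tau\ge1$ there is a self-dual cone $K\subset\ell_2$ such that no nontrivial subspace is $K$-regular with constant $\tau$.*

*Proof.* Put $\eta=1/(2\tau)$, and let $k$ be a large integer. Write $\ell_2=\mathbb Re\oplus H_0$ orthogonally, with $\|e\|=1$, and take the sets $A_i$ in $H_0$. Discard finitely many of them, so that inner products between different sets have modulus at most $k^{-2}$. Replace each $A_i$ by a countable dense subset. Let $\sigma$ be an injection from the set of finite sequences in $\bigcup_iA_i$, including the empty one, into $\mathbb N$.

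Call $(c_1,\dots,c_{2k})$ *special* if $c_i\in A_{\sigma(c_1,\dots,c_{i-1})}$ for all $i$. For such a sequence put
$$a=k^{-1/2}\sum_{i=1}^kc_{2i-1},\qquad b=k^{-1/2}\sum_{i=1}^kc_{2i},$$
$$u=a+\eta b+3k^{-1/2}e,\qquad v=b-\eta a+3k^{-1/2}e.$$
Consider a second special sequence, possibly the same one, marked with primes. We have $|\langle c_i,c'_j\rangle|\le k^{-2}$ unless $i=j$ and the sequences agree before place $i$. Let $r\le k$ be maximal such that they agree in their first $2r$ places. Then each of
$$\langle a,a'\rangle-r/k,\qquad\langle b,b'\rangle-r/k,\qquad\langle a,b'\rangle,\qquad\langle b,a'\rangle$$
has modulus at most $2/k$. It follows that $\langle u,u'\rangle$, $\langle v,v'\rangle$ and $\langle u,v'\rangle$ are all at least $-8/k+9/k>0$. In the last of these, the two terms $r/k$ cancel.

By Zorn's lemma, all the vectors $u,v$ lie in a maximal set $K$ with pairwise nonnegative inner products. Maximality gives $K=\{x:\langle x,x'\rangle\ge0\ \forall x'\in K\}$, so $K$ is a self-dual cone (this device is from [1]).

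Let $Y$ be nontrivial, with orthogonal projection $P$. Both $Y\cap H_0$ and $Y^\perp\cap H_0$ are infinite-dimensional. So we can choose, term by term, a special sequence whose odd terms are within $1/k$ of $Y$ and whose even terms are within $1/k$ of $Y^\perp$. Put $y=Pa$. Then $\|y-a\|\le k^{-1/2}$ and $\|Pb\|\le k^{-1/2}$. With absolute implied constants,
$$\|y\|=1+O(k^{-1/2}),\qquad\operatorname{dist}(y,K)\le\|y-u\|\le\eta+O(k^{-1/2}),\qquad\|Pv+\eta y\|=O(k^{-1/2}).$$
For $x\in K\cap Y$ we have $\langle x,Pv\rangle=\langle x,v\rangle\ge0$, whence $\|x-y\|\,\|Pv\|\ge-\langle y,Pv\rangle$. Therefore
$$\operatorname{dist}(y,K\cap Y)\ge\frac{\eta-O(k^{-1/2})}{\eta+O(k^{-1/2})}.$$
Since $\tau\eta=\frac12$, inequality (2.1) fails once $k$ is large enough in terms of $\tau$ alone. □

## 4 Cones with Few Regular Subspaces

Throughout this section, $X$ is separable, $Z$ is a closed subspace of infinite codimension, and $\Upsilon$ is an admissible function with $\Upsilon(t)\ge t$.

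We build a cone that is very thin in the directions of $X/Z$ and very wide in the directions of $Z$. Each thin coordinate is attached to the preceding ones by Lemma 2.3. A subspace satisfying an error bound along a two-dimensional section of the base will then have to supply almost every thin direction.

### 4.1 The Construction

Lifting a Markushevich basis of $X/Z$ [11, Section 1.f], we obtain $e_n\in X$ and $\xi_n\in X^*$, $n\ge0$, such that
$$\xi_k(e_n)=\delta_{kn},\qquad\bigcap_k\ker\xi_k=Z,\qquad Z+\operatorname{span}\{e_n\}\ \text{is dense in }X.$$
Choose $\zeta_1,\zeta_2,\ldots\in X^*$ separating the points of $Z$. Replace by $0$ each one whose restriction to $Z$ is a linear combination of the earlier restrictions. Subtracting multiples of $\xi_0$, arrange that $\zeta_k(e_0)=0$. Adding elements of $Z$ to the $e_n$, arrange that $\zeta_k(e_n)=0$ for $k<n$. Finally, rescale the pairs $(e_n,\xi_n)$ so that $\|e_n\|=1$. For $N\ge0$ put
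$$W_N=\bigcap_{k\ge N}\ker\xi_k=Z+\operatorname{span}\{e_k:k<N\}.$$

We define inductively numbers $w_n>0$, operators $T_n:X\to\mathbb R^{2n}$, and strictly convex bodies $D_n\subset\mathbb R^{2n}$ with gauges $\mu_n$. Start with $w_1=\frac18$, $T_1x=(\xi_1(x)/w_1,\zeta_1(x))$ and the Euclidean unit disc $D_1$. Put also $\theta_2=\frac12$.

Let $n\ge2$. Apply Lemma 2.3 to $D_{n-1}$ with $r=1/n$. We get a body $D'_{n-1}$, with gauge $\nu_n$, and a number $\delta_n$. Put
$$\theta_{n+1}=\frac{\theta_n\delta_n}8,\qquad\epsilon_n=\frac{\theta_{n+1}}{1+\|T_{n-1}\|},$$
and choose $w_n\in(0,w_{n-1}/2]$ with $n\Upsilon(10w_n)\le\epsilon_n$. Thus
$$w_n\le\Upsilon(10w_n)\le\epsilon_n/n,\qquad\epsilon_n\|T_{n-1}\|\le\theta_{n+1}\le\delta_n.\tag{4.1}$$
Define
$$T_nx=\big(T_{n-1}x,\ \xi_n(x)/w_n,\ \zeta_n(x)\big),\qquad\mu_n(s,t,u)=\nu_n(s,t)+\frac{w_n}{\|T_n\|}\,|(s,t,u)|,$$
and $D_n=\{\mu_n\le1\}$. The Euclidean summand makes $D_n$ a strictly convex body. This completes the induction.

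The functions $p_n=\mu_n\circ T_n$ are continuous and sublinear. Since $\nu_n(s,t)\ge\max\{\mu_{n-1}(s),|t|\}$, they increase with $n$, and $p_n\ge|\xi_n|/w_n$. Our cone is
$$K=\{x\in X:p_n(x)\le\xi_0(x)\ \text{for all }n\ge1\}.$$
Observe that $T_ne_0=0$, that $T_ne_k=0$ for $k>n$, and that the $T_n$ together separate the points of $\ker\xi_0$. Hence $e_0\in K$ and $\xi_0>0$ on $K\setminus\{0\}$. In particular $K$ is pointed. Moreover,
$$|\xi_k(x)|\le w_k\,\xi_0(x),\qquad\forall x\in K,\ k\ge1.\tag{4.2}$$

**Lemma 4.1.** *Let $n\ge2$ and $R\ge1$. Suppose that $\|x\|\le R$, $p_{n-1}(x)\le R$, and $|\xi_k(x)|\le Rw_k$ for all $k\ge n$. Then*
$$\operatorname{dist}(x,K)\le[p_{n-1}(x)-\xi_0(x)]_++10Rw_n.$$

*Proof.* Note that $\sum_{k\ge n}w_k\le2w_n\le\frac18$. Put $x_{n-1}=x-\sum_{k\ge n}\xi_k(x)e_k$. Then $\|x_{n-1}-x\|\le2Rw_n$, $p_{n-1}(x_{n-1})=p_{n-1}(x)$, and $x_{n-1}\in W_n$.

Suppose that $k\ge n$ and that $x_{k-1}\in W_k$ has been defined. Since $D'_{k-1}\subset D_{k-1}\times[-1,1]$ projects onto $D_{k-1}$, there is $t_k$ with
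$$|t_k|\le p_{k-1}(x_{k-1}),\qquad\nu_k(T_{k-1}x_{k-1},t_k)\le p_{k-1}(x_{k-1}).$$
Put $x_k=x_{k-1}+t_kw_ke_k\in W_{k+1}$. Then
$$\|x_k-x_{k-1}\|\le w_kp_{k-1}(x_{k-1}),\qquad p_k(x_k)\le p_{k-1}(x_{k-1})+w_k\|x_k\|.$$
So $M_k:=\max\{\|x_k\|,p_k(x_k)\}$ satisfies $M_k\le(1+2w_k)M_{k-1}$. As $M_{n-1}\le(1+2w_n)R$, we get $M_k\le R\exp(3/8)<2R$ for all $k$.

Consequently $(x_k)$ converges to a point $x'$ with $\|x'-x\|\le6Rw_n$ and $\xi_0(x')=\xi_0(x)$. By the monotonicity and continuity of the $p_m$, we have $p_m(x')\le p_{n-1}(x)+4Rw_n$ for all $m$. Adding $\big([p_{n-1}(x)-\xi_0(x)]_++4Rw_n\big)e_0$ to $x'$ gives a point of $K$. □

**Lemma 4.2.** *Let $N\ge0$, and let $(x_j)$ be a bounded sequence with $\operatorname{dist}(x_j,W_N)\to0$. Then it has a subsequence such that the consecutive differences $d_j$ of any further subsequence satisfy $\xi_0(d_j)\to0$ and $\operatorname{dist}(d_j,K)\to0$.*

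*Proof.* We may assume that $x_j\in W_N$. Take a subsequence along which $\xi_0(x_j)$ and every $T_nx_j$ converge. The differences $d_j$ lie in $W_N$, are bounded in norm by some $R\ge1$, and satisfy $\xi_0(d_j)\to0$ and $p_n(d_j)\to0$ for each $n$. Lemma 4.1 gives $\limsup_j\operatorname{dist}(d_j,K)\le10Rw_n$ for every $n\ge\max\{N,2\}$. □

**Lemma 4.3.** *Let $x_0\in K$ with $\xi_0(x_0)=1$. Suppose that, for all large $n$, the ball of radius $\delta_n$ about $T_{n-1}x_0$ lies in $D_{n-1}$. Then the only positive $f\in X^*$ with $f(x_0)=0$ is $f=0$. In particular, $K-K$ is dense in $X$.*

*Proof.* Let $h\in W_m\cap\ker\xi_0$ for some $m$, with $\|h\|\le1$. For large $n$, (4.1) gives $p_{n-1}(x_0+\epsilon_nh)\le1$. By (4.2) and Lemma 4.1, $\operatorname{dist}(x_0+\epsilon_nh,K)=O(w_n)$. Hence $\epsilon_nf(h)\ge-O(w_n)$. Since $w_n/\epsilon_n\to0$, we get $f(h)\ge0$.

Multiples of such $h$ form a dense subspace of $\ker\xi_0$. So $f$ vanishes on $\ker\xi_0$ and at $x_0$, and therefore $f=0$. By Lemma 2.3(a) the hypothesis holds for $x_0=e_0$, so no nonzero functional vanishes on $K$. □

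### 4.2 The Regular Subspaces

For a closed subspace $Y$, consider the following error bound: there exists $\tau>0$ such that
$$\operatorname{dist}(y,K\cap Y)\le\tau\,\Upsilon(\operatorname{dist}(y,K)),\qquad\forall y\in Y\cap U_X.\tag{4.3}$$
Every $K$-regular subspace satisfies it. The next lemma is the central step.

**Lemma 4.4.** *Let $Y$ be a closed subspace with $\dim(K\cap Y)\ge3$.*

(a) *The only positive functional vanishing on $Y$ is $0$.*

(b) *If (4.3) holds, there is $N$ with the following property: for each $x\in K$ there is $y\in Y$ with $\|y\|\le\xi_0(x)$ and $x-y\in W_N$.*

*Proof.* Take three linearly independent points of $K\cap Y$ at which $\xi_0=1$. Let $\Pi$ be their affine hull, $x_0$ their barycenter, and $V=\Pi-x_0\subset\ker\xi_0$. Some $T_m$ is injective on $V$, so there is $c>0$ with
$$|T_{n-1}v|\ge|T_mv|\ge c\|v\|,\qquad\forall v\in V,\ n>m.$$
Hence, for all large $n$, the set $T_{n-1}(K\cap\Pi)\subset D_{n-1}$ contains a disc of radius $1/n$ with center $T_{n-1}x_0$ and affine hull $T_{n-1}\Pi$. Lemmas 2.3(a) and 4.3 now give (a).

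To prove (b), put $G_n=\{x\in\Pi:p_n(x)\le1\}$. These sets decrease, and $G_m$ is bounded. So the points of $G_m$ are affine combinations of the three chosen points with uniformly bounded coefficients. By (4.2), there is $R\ge1$ such that $\|x\|\le R$ and $|\xi_k(x)|\le Rw_k$ for all $x\in G_m$ and $k\ge1$.

Let $n>m$ and $x\in G_{n-1}$. Lemma 4.1 gives $\operatorname{dist}(x,K)\le10Rw_n$. Applying (4.3) to $x/R$ and using (4.1),
$$\operatorname{dist}(x,K\cap Y)\le\tau R\,\Upsilon(10w_n)\le\tau R\,\epsilon_n/n.$$
Divide a nearly closest point of $K\cap Y$ by its value under $\xi_0$. We obtain $x'\in K\cap Y$ with $\xi_0(x')=1$ and $\|x'-x\|=O(\epsilon_n/n)$, uniformly in $x$. Fix $N>m$ such that, for all $n\ge N$, the disc above exists and $\|x'-x\|\le\epsilon_n$ for all $x\in G_{n-1}$.

Let $n\ge N$, and apply Lemma 2.3(b) to the plane $T_{n-1}\Pi$. Write the resulting points as $a_j=T_{n-1}x_j$ with $x_j\in G_{n-1}$. The vector $\sum_j\lambda_jx_j$ lies in $V$ and is annihilated by $T_{n-1}$, so it is zero. Put
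$$y_n=\sum_j\lambda_jx_j'=\sum_j\lambda_j(x_j'-x_j)\in Y.$$
Since $p_n(x'_j)\le1$, we have $(T_{n-1}x_j',\xi_n(x_j')/w_n)\in D'_{n-1}$. Also $|T_{n-1}x_j'-a_j|\le\delta_n$ by (4.1). Thus Lemma 2.3(b) and (4.2) give
$$\|y_n\|\le\epsilon_n,\qquad|\xi_n(y_n)|\ge\delta_nw_n,\qquad|\xi_k(y_n)|\le w_k\quad(k\ge1).\tag{4.4}$$

For $k\ge2$ put $\psi_k=\theta_k\xi_k/w_k$. We have $\sum_{k\ge2}\theta_k\le1$ and $\sum_{k>n}\theta_k\le2\theta_{n+1}$. By (4.4) and (4.1),
$$|\psi_n(y_n)|\ge8\theta_{n+1},\qquad\sum_{k>n}|\psi_k(y_n)|\le2\theta_{n+1},\qquad\sum_{2\le k<n}|\psi_k(y_n)|\le|T_{n-1}y_n|\le\theta_{n+1}.$$
So $u_n=y_n/\psi_n(y_n)$ satisfies $\|u_n\|\le\frac18$, $\psi_n(u_n)=1$, and $\sum_{k\ne n}|\psi_k(u_n)|\le\frac38$. The matrix $A=(\psi_k(u_n))_{k,n\ge N}$ therefore defines an operator on $\ell_1$ with $\|A-I\|\le\frac38$. Hence $A$ is invertible and $\|A^{-1}\|\le2$.

Let $x\in K$. By (4.2), the sequence $\beta=(\psi_k(x))_{k\ge N}$ has $\ell_1$-norm at most $\xi_0(x)$. Put $\alpha=A^{-1}\beta$ and $y=\sum_{n\ge N}\alpha_nu_n\in Y$. Then $\|y\|\le\xi_0(x)$ and $\psi_k(y)=\psi_k(x)$ for all $k\ge N$. That is, $x-y\in W_N$. □

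**Lemma 4.5.** *Let $Y$ satisfy (4.3), let $N\ge0$, and let $F$ be a closed subspace of $Y\cap W_N$. Suppose that, for some $c>0$,*
$$\operatorname{dist}(x,F)\le c\,\xi_0(x),\qquad\forall x\in K\cap Y.$$
*Then $Y+W_N$ is closed and $F$ has finite codimension in $Y\cap W_N$.*

*Proof.* Otherwise the natural operator $Y/F\to X/W_N$ has an infinite-dimensional kernel or a nonclosed range. In either case, some bounded sequence in $Y/F$ with no convergent subsequence is mapped to a null sequence. Thus there are $\rho>0$ and a bounded sequence $(y_j)$ in $Y$ with
$$\operatorname{dist}(y_j,W_N)\to0,\qquad\operatorname{dist}(y_i-y_j,F)\ge\rho\quad(i\ne j).$$
By Lemma 4.2 we may assume that $d_j=y_{j+1}-y_j$ satisfies $\xi_0(d_j)\to0$ and $\operatorname{dist}(d_j,K)\to0$. By (4.3) and scaling, there are $x_j\in K\cap Y$ with $\|x_j-d_j\|\to0$. Then $\xi_0(x_j)\to0$, so $\operatorname{dist}(x_j,F)\to0$. Hence $\operatorname{dist}(d_j,F)\to0$, a contradiction. □

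**Theorem 4.1.** *Let $X$ be a separable Banach space, $Z$ a closed subspace of infinite codimension, and $\Upsilon$ an admissible function with $\Upsilon(t)\ge t$. There is a pointed closed convex cone $K$, with $K-K$ dense in $X$, such that the following hold for every closed subspace $Y$.*

(a) *If $\dim(K\cap Y)\ge3$, then the following statements are equivalent:*

  (i) *$\{K,Y\}$ is linearly regular;*

  (ii) *the error bound (4.3) holds for some $\tau>0$;*

  (iii) *$Y+Z$ has finite codimension in $X$;*

  (iv) *$K+Y=X$.*

(b) *If $\dim(K\cap Y)\le2$ and (i) or (ii) holds, then $Y+Z$ is closed and $Y\cap Z$ is finite-dimensional.*

*If $Z=\{0\}$, then $K$ has a compact base.*

*Proof.* Let $K$ be the cone of Section 4.1. In all cases (i) implies (ii), and (iv) implies (i) by Lemma 2.1(b).

(ii)⇒(iii). Take $N$ as in Lemma 4.4(b). If $x\in K\cap Y$ and $y$ is given by that lemma, then $x-y\in Y\cap W_N$. So Lemma 4.5 applies with $F=Y\cap W_N$, and $Y+W_N$ is closed. This subspace contains $K$, and $K-K$ is dense. Hence $Y+W_N=X$, which gives (iii).

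(iii)⇒(iv). The space $Y+Z$ is the range of a bounded operator on $Y\times Z$ and has finite codimension, so it is closed. Since $\bigcup_NW_N$ is dense, $Y+W_N=X$ for some $N$.

Suppose that $K+Y\ne X$. By Lemma 2.1(b) and separation, there are $f_j\in X^*$ of norm one, vanishing on $Y$, with $f_j\ge-1/j$ on $K\cap U_X$. Pass to a weak* convergent subsequence. Its limit is positive and vanishes on $Y$, so it is $0$ by Lemma 4.4(a).

Since $W_N$ maps onto $X/Y$, the open mapping theorem gives a bounded sequence $(z_j)$ in $W_N$ with $f_j(z_j)=-1$. Using Lemma 4.2 and then the weak* convergence, pass to a subsequence for which
$$\operatorname{dist}(z_{j+1}-z_j,K)\to0,\qquad|f_{j+1}(z_j)|\le\tfrac12.$$
The first relation gives $\liminf_jf_{j+1}(z_{j+1}-z_j)\ge0$. The second gives $f_{j+1}(z_{j+1}-z_j)\le-\frac12$. This contradiction completes the proof of (a).

(b) The functional $\xi_0$ is strictly positive on the finite-dimensional closed cone $K\cap Y$. So $\|x\|\le c\,\xi_0(x)$ on this cone, for some $c$. Apply Lemma 4.5 with $N=0$ and $F=\{0\}$.

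Finally, let $Z=\{0\}$. By (4.2), the closed set $\{x\in K:\xi_0(x)=1\}$ lies in the compact set $\{e_0+\sum_{k\ge1}t_ke_k:|t_k|\le w_k\}$. □

Say that $\{K,Y\}$ has a *Hölder error bound* if (4.3) holds with $t^\alpha$ in place of $\Upsilon(t)$, for some $\alpha>0$. For the two corollaries we take
$$\Upsilon(t)=t+\frac1{\log(2+1/t)}\quad(t>0),\qquad\Upsilon(0)=0.$$
With this choice every Hölder error bound implies (4.3).

The Kalton–Peck space $Z_2$ is a separable reflexive Banach space with a subspace $Z$ such that both $Z$ and $Z_2/Z$ are isomorphic to $\ell_2$. The quotient map is strictly singular and the inclusion of $Z$ is strictly cosingular [9, Sections 5 and 6]. Explicitly:

(S1) the quotient map is not an isomorphism on any infinite-dimensional closed subspace;

(S2) no closed subspace $Y$ of infinite codimension has $Y+Z$ equal to the whole space.

**Corollary 4.1.** *Let $X=Z_2$, or more generally let $X$ be separable with a closed subspace $Z$ of infinite codimension satisfying (S1) and (S2). There is a pointed closed convex cone $K\subset X$ with dense span such that, for every closed subspace $Y$ of infinite dimension and infinite codimension:*

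(a) *$\{K,Y\}$ has no Hölder error bound, and in particular is not linearly regular;*

(b) *for each $\tau>0$, some positive functional on $Y$ of norm one has no positive extension to $X$ of norm at most $\tau$.*

*Proof.* Let $Y$ satisfy (4.3), and apply Theorem 4.1. If $Y+Z$ has finite codimension, enlarge $Y$ by a finite-dimensional subspace so that the sum becomes $X$. By (S2), $Y$ has finite codimension.

Otherwise $Y+Z$ is closed and $Y\cap Z$ is finite-dimensional. The quotient map is then an isomorphism on a closed finite-codimensional subspace of $Y$. By (S1), $Y$ is finite-dimensional.

This proves (a), and (b) follows by [15, Theorem 4.3]. □

**Remark 4.1.** For the cone of Corollary 4.1, let $A:E\to X$ be a bounded operator such that the system $Ax\in K$ has the error bound
$$\operatorname{dist}(x,A^{-1}(K))\le\tau\operatorname{dist}(Ax,K),\qquad\forall x\in E.$$
Then $\overline{A(E)}$ is $K$-regular with constant $\tau\|A\|$. So either $A$ has finite rank, or the closure of its range has finite codimension. Likewise, the range of a bounded projection $P$ with $P(K)\subset K$ is $K$-regular with constant $\|P\|$. So every such projection has finite rank or finite corank.

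**Corollary 4.2.** *Every separable infinite-dimensional Banach space $X$ contains a closed convex cone $K$, with compact base and dense span, such that a closed subspace $Y$ with $\dim(K\cap Y)\ge3$ is $K$-regular if and only if it has finite codimension. If such a $Y$ has infinite codimension, then $\{K,Y\}$ has no Hölder error bound, and*
$$\sup_{x\in K\setminus Y}\frac{\operatorname{dist}(x,K\cap Y)}{\operatorname{dist}(x,Y)}=\infty.$$

*Proof.* Take $Z=\{0\}$ in Theorem 4.1. If the supremum were finite, $\{K,Y\}$ would be linearly regular by [15, Theorem 3.1(b)]. □

**Remark 4.2.** Lorentz and Zeller [12] showed that monotone polynomial approximation of monotone functions is not comparable to unconstrained polynomial approximation as the degree grows. For the cone of Corollary 4.2, constrained and unconstrained approximation are already incomparable on each single finite-dimensional subspace containing three independent elements of the cone. There is no conflict with Theorem 3.1: the nontrivial regular subspaces of this cone meet it in dimension at most two.

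**Remark 4.3.** The number three is optimal. Every pointed cone $K$ of dimension at least two has a two-dimensional regular subspace spanned by elements of $K$.

To see this, use the Bishop–Phelps type result quoted in the proof of [15, Lemma 2.2]. For $u\notin K$ it gives $x\in K$ and a positive $f$ with $f(x)=0>f(u)$ and $\|x-u\|\le2\operatorname{dist}(u,K)$. Let $a,b$ generate the edges of a two-dimensional section of $K$. Taking $u=a-\varepsilon b$ with $\varepsilon>0$ small, we get $x\ne0$ and $f(x)=0<f(b)$.

Let $b'$ generate the edge of $K\cap\operatorname{span}\{x,b\}$ not containing $x$, so that $f(b')>0$. Taking $u=b'-\varepsilon'x$ with $\varepsilon'>0$ small, we get $y\in K$ and a positive $g$ with $g(y)=0<g(x)$ and $f(y)>0$. A positive functional $h$ on $\operatorname{span}\{x,y\}$ has the positive extension
$$\frac{h(y)}{f(y)}\,f+\frac{h(x)}{g(x)}\,g,$$
whose norm is at most a fixed multiple of $\|h\|$.

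**Remark 4.4.** By (4.2), the cones of this section are not generating. We do not know whether a normal generating cone can have no nontrivial regular subspace. Also, Corollary 4.1 excludes extension with a uniform bound on the norm. We have not decided whether some nontrivial subspace must admit positive extension of all its positive functionals when no such bound is required.
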